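# Compressed Sensing of Streams Without the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive compressed sensing models a data stream by requiring all of its sliding windows to be nearly sparse in one basis, such as the Fourier basis. We determine how many linear samples the Fourier model requires. For window length $n$ and a step size $\tau$ dividing $n$, the usual $\ell_2/\ell_1$ error bound of order $\kappa$, averaged over the windows, takes
$$\Theta\left(\kappa+\frac{\kappa\log(n/\kappa)}{\log(en/\tau)}\right)$$
samples per $n$ stream entries. For disjoint windows this is the classical rate. For unit step it is $\Theta(\kappa)$, whatever the window length. Nothing is assumed about how the supports evolve. The rate is attained by a) an encoder that cycles through the rows of one Gaussian matrix, and b) a convex decoder with finite delay. The saving is caused by spectral leakage. It is absent for the canonical basis, and even for some bases of bounded coherence.

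## I. Introduction

Many signals are well approximated, over a window of length $n$, by $\kappa\ll n$ Fourier components. Compressed Sensing (CS) recovers such a window from $O(\kappa\log(en/\kappa))$ linear samples [2], [3]. The $\ell_2$ error is at most a constant times $\kappa^{-1/2}$ times the $\ell_1$ norm of the neglected coefficients. For a single window, the logarithm cannot be avoided [4], [5].

Freris, Öçal and Vetterli [1] introduced Recursive Compressed Sensing (RCS) for infinite streams. They slide a window along the stream in steps of size $\tau$ and assume that every window is sparse in a common basis. They single out the Fourier basis, and they account for model mismatch through the error bound above.

Overlapping windows share most of their entries, so this assumption restricts the stream more than sparsity of disjoint blocks does. We ask whether the restriction lowers the number of samples needed, and by how much. Our contributions are the following.

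1. We find the optimal number of samples per $n$ entries, up to absolute constants, for every step size dividing $n$ and every $\kappa$ above an absolute constant (Corollary IV.8). The logarithm disappears when $\tau\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.
2. We attain this rate with a scheme that works for all streams at once and is robust to noise (Theorem IV.5). In particular, every stationary source can be recovered from $O(\kappa)$ samples per window length, with the usual bound on the expected error.
3. We identify the mechanism. A change of spectrum between two blocks leaks into the windows that straddle them, and the $\ell_1$ norm of the leakage dominates a tree-structured norm of the change (Lemma IV.2).
4. We show that low coherence of the basis is not enough for the saving (Theorem V.1).

The closest model is that of Batenkov, Romano and Elad [6]. They study signals whose overlapping patches are all exactly sparse, observe that overlap removes degrees of freedom, and give conditions for uniqueness and stability. Streaming decoders are accelerated in [7], [8]. Dynamic CS saves samples by assuming slow support change [9], and model-based CS removes the logarithm by assuming structured supports, such as trees [10]. Our decoder is an instance of $\ell_1$-analysis minimization, for which there are general uniform bounds with a logarithmic factor [11] and signal-dependent bounds [12]. Leakage is usually treated as a defect to be reduced by tapering [13], [14]. Our result differs in that a) it allows arbitrary supports and approximate sparsity, and b) it gives a sharp rate, in which leakage is the source of the gain.

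Section II fixes notation and recalls the results we use. Section III formulates the problem and describes the scheme. Section IV proves the upper and lower bounds, and Section V treats real streams and other bases.

## II. Background

### A. Notation

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Vectors in $\mathbb C^n$ are indexed from $0$, and products of vectors are entrywise. We write $\chi(\xi)=\exp(2\pi\mathrm i\xi)$. The unitary Fourier matrix $F$ is given by
$$(Fv)_k=n^{-1/2}\sum_t v_t\,\chi(-kt/n).$$

### B. Definitions and Properties

Throughout, $1\le\kappa\le n$ and $n=R\tau$, where $\kappa$, $R$ and $\tau$ are positive integers.

**Definition 1 (Windows and blocks).** A stream is a sequence $x\in\mathbb C^{\mathbb Z}$; a one-sided stream is extended by zeros. Its $i$-th *window* is $x^{(i)}=(x_{i\tau},\dots,x_{i\tau+n-1})$. Its $b$-th *block* is $x_{[b]}=x^{(bR)}$. The blocks partition the stream.

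**Definition 2 (Model mismatch).** For $v\in\mathbb C^n$, let $\sigma(v)$ be the $\ell_1$ norm of $Fv$ after its $\kappa$ largest entries in modulus are removed. For a stream, put
$$\bar\sigma(x)=\limsup_{N\to\infty}\frac1N\sum_{i=0}^{N-1}\sigma(x^{(i)}),\qquad \|x\|_{\rm av}=\limsup_{B\to\infty}\frac1B\sum_{b=0}^{B-1}\|x_{[b]}\|_2 .$$

We use the identity that underlies recursive sampling in [1]. For $0\le j\le R$,
$$x^{(i+j)}\ \text{ is a cyclic shift of }\ x^{(i)}+\mathbf 1_{[0,j\tau)}\big(x^{(i+R)}-x^{(i)}\big).\tag{1}$$
A cyclic shift does not change the moduli of the Fourier coefficients.

### C. Known Results

**Theorem II.1 (Single window [4], [5]).** For $1\le M<n$, taking the infimum over $M\times n$ matrices,
$$\inf_A\ \sup_{0\ne v\in\ker A}\frac{\|v\|_2}{\|v\|_1}\asymp\min\left\{1,\sqrt{\frac{\log(en/M)}{M}}\right\}.$$

Consequently, if $\kappa\ge C$, recovering every $v\in\mathbb C^n$ with error at most $\sigma(v)/\sqrt\kappa$ requires $c\kappa\log(en/\kappa)$ samples. We use this only for comparison.

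**Theorem II.2 (Contraction and concentration [15], [16]).**

a) Let $a_j$ be finitely many independent integrable random vectors, $\varepsilon_j$ independent random signs, and $\mathcal K$ a bounded set in real Euclidean space. Then
$$\mathbb E\sup_{h\in\mathcal K}\Big|\sum_j\big(|\langle a_j,h\rangle|-\mathbb E|\langle a_j,h\rangle|\big)\Big|\le4\,\mathbb E\sup_{h\in\mathcal K}\Big|\sum_j\varepsilon_j\langle a_j,h\rangle\Big|.$$

b) If $Z$ is a $\beta$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(2\beta^2)}$ for $t>0$.

**Theorem II.3 (M. Riesz; see [17]).** For $1<\alpha\le2$, the matrix with zero diagonal and off-diagonal entries $1/(k-\omega)$ has norm at most $C/(\alpha-1)$ on $\ell_\alpha(\mathbb Z)$.

## III. Sampling Fourier-Compressible Streams

### A. Problem Formulation

An *encoder* is a family of linear functionals of the stream, each depending on finitely many entries. Let $M(B)$ be the number of functionals that involve an entry of blocks $0,\dots,B-1$. The *rate* of the encoder is $\limsup_B M(B)/B$. This is $n$ times the sampling efficiency of [1]. A *decoder* is any map from the samples to a stream $\hat x$.

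We seek the infimum $m^*(n,\kappa,\tau)$ of the rates at which some encoder and decoder achieve
$$\|\hat x-x\|_{\rm av}\le\frac{\bar\sigma(x)}{\sqrt\kappa}\qquad\text{for every bounded stream }x.\tag{2}$$
This is the standard CS guarantee, averaged along the stream.

**Remark 1 (Exact sparsity).** Model mismatch is essential here. Suppose that $2\kappa\tau<n$ and every window has a $\kappa$-sparse spectrum. By (1), the vector $\mathbf 1_{[0,\tau)}(x^{(i+R)}-x^{(i)})$ has at most $\tau$ nonzero entries and at most $2\kappa$ nonzero Fourier coefficients. For a nonzero vector, the product of these two counts is at least $n$ [18]. Hence the stream is $n$-periodic.

### B. Sampling by Row Rotation

For a sufficiently large absolute constant $C_0$, set
$$L=\log\frac{en}{\kappa},\qquad \ell=\min\{\lfloor L\rfloor,\ 1+\lfloor\log_4R\rfloor\},\qquad m=\Big\lceil C_0\frac{\kappa L}{\ell}\Big\rceil .$$
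Note that
$$\frac L\ell\asymp\max\Big\{1,\frac{L}{\log(eR)}\Big\}\asymp 1+\frac{\log(n/\kappa)}{\log(en/\tau)}.\tag{3}$$

Draw $A_0,\dots,A_{\ell-1}\in\mathbb R^{m\times n}$ with independent $\mathcal N(0,1/m)$ entries, and put $A_b=A_{b\bmod\ell}$. The samples are
$$y_b=A_bx_{[b]}+w_b,$$
where $w_b$ is arbitrary noise. The rate is $m$. Stacked together, the $\ell$ matrices form one ordinary CS matrix with $O(\kappa L)$ rows, and each block is measured by a fraction $1/\ell$ of those rows.

**Remark 2 (Column rotation).** The encoder of [1] rotates the columns of one matrix $A$. On an $n$-periodic stream, its noiseless samples equal $Ax^{(0)}$ in every window. By Theorem II.1, for $\kappa\ge C$ it needs $c\kappa L$ rows to achieve (2), whichever decoder is used.

### C. Estimation

*Frame* $f$ consists of the blocks $f\ell,\dots,f\ell+\ell-1$, and we write $b\in f$ for these blocks. Each frame defines two weightings of the windows:
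$$\mu^f_i=\tfrac1R\mathbf 1\{\text{window }i\text{ meets frame }f\},$$
$$\nu^f_i=\tfrac1R\mathbf 1\{\text{window }i\text{ lies in frame }f\}+\mathbf 1\{\text{window }i\text{ is a block of frame }f\}.$$
The first treats all windows equally. The second involves no entries outside the frame, so we use it at the ends of the decoding range.

Fix an integer depth $D\ge0$. To estimate frame $f_0$, put $\rho_f=2^{-|f-f_0|}$ for $|f-f_0|\le D$, put $\rho_f=0$ otherwise, and let
$$\theta_i=\sum_{|f-f_0|<D}\rho_f\mu_i^f+\sum_{|f-f_0|=D}\rho_f\nu_i^f .$$
We solve
$$\min_u\ \frac1{\sqrt\kappa}\sum_i\theta_i\|Fu^{(i)}\|_1+96\sum_f\rho_f\sum_{b\in f}\|A_bu_{[b]}-y_b\|_2 .\tag{4}$$
This is a second-order cone program in the $(2D+1)\ell n$ entries of frames $f_0-D,\dots,f_0+D$. Its first term is a norm, so a minimizer exists.

### D. The Proposed Algorithm

**Algorithm 1.**

1. As block $b$ arrives, accumulate $A_bx_{[b]}$ and output $y_b$. This takes $O(m)$ operations per entry.
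2. Once frame $f_0+D$ has been sampled, solve (4).
3. Output frame $f_0$ of the minimizer as frame $f_0$ of $\hat x$.

The delay is at most $(D+1)\ell$ blocks.

## IV. Analysis

We first show that the windows control a tree norm of the change between consecutive blocks. This gives a bound on a Gaussian width, from which the error bound follows. We then prove the matching lower bound.

### A. Spectral Leakage

Let $n'\le2n$ be the least multiple of $2^{\ell-1}$ that is at least $n$. The dyadic intervals in $\{0,\dots,n'-1\}$ of sizes $1,2,\dots,2^{\ell-1}$ form a binary forest with at most $n$ roots. For $u\in\mathbb C^n$, padded with zeros, define
$$u_I^*=\max_{k\in I}|u_k|,\qquad\mathcal T(u)=\sum_Iu_I^* ,$$
where $I$ ranges over the forest. This is a hierarchical norm of the type introduced in [19]. It satisfies $\mathcal T(u)\le\ell\|u\|_1$.

**Lemma IV.1.** Suppose that $|u_{\omega+r}|\le(1+|r|)H_\omega$ for all $\omega$ and all $|r|<2^{\ell-1}$, with indices modulo $n$. Then $\mathcal T(u)\le36\|H\|_1$.

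*Proof.* For $0\le\omega<n'$, put $\Phi(\omega)=\max_{I\ni\omega}u_I^*/|I|$. The hypothesis gives $\Phi(\omega)\le H_{\omega\bmod n}$, so $\|\Phi\|_1\le2\|H\|_1$.

Link each non-leaf interval to one child that has the same maximum. This splits the forest into paths, one for each leaf $k$. Let $I_k$ be the top of that path and write $|I_k|=2^{d_k}$. Then
$$\mathcal T(u)=\sum_k(d_k+1)|u_k|.$$
Let $M_k$ be the largest value of $u_I^*/|I|$ among the strict ancestors of $I_k$, or $0$ if there are none. For $\omega\in I_k$, let $2^{j(k,\omega)}$ be the size of the smallest interval of path $k$ that contains $\omega$.

Descend from a root to $\omega$ and add up the increases of the running maximum of $u_I^*/|I|$ along each path entered. This gives
$$\Phi(\omega)=\sum_{k:\ \omega\in I_k}\big(2^{-j(k,\omega)}|u_k|-M_k\big)_+ .$$
For each $0\le j\le d_k$, at least $2^{j-1}$ points $\omega$ have $j(k,\omega)=j$. Keeping only $j\le d_k/2$, we get
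$$\|\Phi\|_1\ge\frac12\sum_k\sum_{0\le j\le d_k/2}\big(|u_k|-2^jM_k\big)\ge\frac14\mathcal T(u)-\sum_k2^{d_k/2}M_k .$$
The intervals $I_k$ of a given size are disjoint, and $M_k\le\Phi$ on $I_k$. Hence $\sum_{k:d_k=d}2^dM_k\le\|\Phi\|_1$ for every $d$. The last sum in the display is therefore at most $\sum_{d\ge0}2^{-d/2}\|\Phi\|_1\le3.5\|\Phi\|_1$. Thus $\mathcal T(u)\le18\|\Phi\|_1$. ∎

Window edges occur only at multiples of $\tau$. To handle the resulting aliasing, we cut out small neighborhoods of these points. Let
$$\epsilon=2^{-\ell},\qquad\Delta(\xi)=\big(1-\operatorname{dist}(\xi,\mathbb Z)/\epsilon\big)_+,\qquad\phi_t=1-\Delta\big((t+\tfrac12)/\tau\big).$$
The Fourier coefficients of the periodic triangle $\Delta$ are nonnegative and sum to $1$. Multiplication by $\chi(at/\tau)$ shifts a spectrum by $aR$. Therefore
$$\|F(\phi v)\|_1\le2\|Fv\|_1,\qquad\|\phi v\|_2\le\|v\|_2 .\tag{5}$$
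At most $2\epsilon\tau$ integers $t\ge0$ satisfy $t+\frac12<\epsilon\tau$. So $\phi_t\ne1$ for at most $4\epsilon n$ of the indices $0\le t<n$.

**Lemma IV.2 (Leakage).** For every stream $h$ and every $i$,
$$\mathcal T\Big(F\big(\phi\,(h^{(i+R)}-h^{(i)})\big)\Big)\le C\Big(\|Fh^{(i)}\|_1+\|Fh^{(i+R)}\|_1+\frac1R\sum_{j=1}^{R-1}\|Fh^{(i+j)}\|_1\Big).$$

*Proof.* Put $d=h^{(i+R)}-h^{(i)}$ and $v_j=h^{(i)}+\mathbf 1_{[0,j\tau)}d$. Define, entrywise,
$$G=|Fv_0|+|Fv_R|+\frac1R\sum_{j=1}^{R-1}|Fv_j| .$$
By (1), $\|G\|_1$ equals the bracket on the right of the claim.

Fix $|r|<2^{\ell-1}$. Since $R\ge4^{\ell-1}$, we have $|r|/R\le2\epsilon$. Let $\gamma_t=\chi(-r\lfloor t/\tau\rfloor/R)$. Then
$$\gamma d=\sum_{j=0}^{R-1}\chi(-rj/R)\,(v_{j+1}-v_j).$$
Consecutive coefficients differ by at most $2\pi|r|/R$, so summation by parts gives
$$|F(\gamma d)|\le2\pi(1+|r|)\,G.\tag{6}$$

We next replace the staircase $\gamma$ by a true modulation. Let $\psi_r(\xi)=(1-\Delta(\xi))\chi(-r\xi/R)$ on $[0,1]$. It vanishes at both endpoints, so its periodic extension is continuous. Directly from the definitions,
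$$\chi(-rt/n)\,\phi_t=\chi\big(r/(2n)\big)\,\gamma_t\,\psi_r\big((t+\tfrac12)/\tau\big).\tag{7}$$

On $[0,1]$, the function $\chi(-r\xi/R)-1$ and its first two derivatives are bounded by $C\epsilon$. The function $\Delta'$ has supremum and total variation at most $C/\epsilon$. Hence $\psi_r-\psi_0$ is bounded by $C$, and its derivative has total variation at most $C$ on the circle. Its $a$-th Fourier coefficient is thus at most $C/(1+a^2)$ in modulus.

It follows that the Fourier coefficients of all these $\psi_r$ are dominated by one sequence $(c_a)$, independent of $r$, with $\sum_ac_a\le C$. Expanding $\psi_r$ in (7) and using (6),
$$|F(\phi d)_{\omega+r}|\le(1+|r|)\,H_\omega,\qquad H_\omega=2\pi\sum_ac_a\,G_{\omega-aR}.$$
Since $\|H\|_1\le C\|G\|_1$, Lemma IV.1 completes the proof. ∎

### B. Gaussian Width

For $v\in\mathbb C^n$, write
$$p(v)=\|v\|_2+\kappa^{-1/2}\|Fv\|_1 .$$

The logarithm in CS comes from the largest Fourier coefficients of a Gaussian vector. We cap each coefficient and carry the excess to the next block, as in Lindley's queueing recursion [20]. The carried amounts are then paired with changes of the spectrum. We absorb them into the tree norm by a recursion of the Derrida–Retaux type [21].

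**Lemma IV.3 (Width).** Let $T\in\{\ell,\ell+1\}$. For $h\in\mathbb C^{Tn}$, put
$$P(h)=\sum_{b=0}^{T-1}p(h_{[b]})+\frac1R\sum_{i=0}^{(T-1)R}p(h^{(i)}).$$
Let the entries of $g\in\mathbb C^{Tn}$ have independent standard Gaussian real and imaginary parts. Then
$$\mathbb E\sup_{P(h)\le1}\operatorname{Re}\langle g,h\rangle\le C\sqrt{\kappa L/\ell}.$$

*Proof.* Set $z^2=8L/\ell\ge8$. Since $T\le L+1\le e^L$ and $ne^{-L}=\kappa/e$,
$$2Tne^{-2L}\le\kappa.\tag{8}$$
With $\beta_b=F(\phi h_{[b]})$, we have
$$\langle g,h\rangle=\sum_b\big\langle F((1-\phi)g_{[b]}),Fh_{[b]}\big\rangle+\sum_b\langle Fg_{[b]},\beta_b\rangle .\tag{9}$$

*Step 1: the part cut out.* Each entry $\zeta$ of $F((1-\phi)g_{[b]})$ is a circular Gaussian variable with $\mathbb E|\zeta|^2=2v$, where $v\le\min\{1,4\epsilon\}$. If $v=0$, the first sum in (9) vanishes. Otherwise,
$$\mathbb E(|\zeta|-z)_+^2\le\mathbb E(|\zeta|^2-z^2)_+=2ve^{-z^2/(2v)}\le2e^{-L2^\ell/\ell}\le2e^{-2L}.$$
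Let $Y_0^2$ be the sum of $(|\zeta|-z)_+^2$ over all $Tn$ entries. By (8), $\mathbb EY_0^2\le\kappa$. The first sum in (9) has modulus at most
$$z\sum_b\|Fh_{[b]}\|_1+Y_0\sum_b\|h_{[b]}\|_2\le(z\sqrt\kappa+Y_0)P(h).$$

*Step 2: carrying in time.* The real part of the second sum in (9) is
$$\sum_b\langle\eta_b,\operatorname{Re}\beta_b\rangle,\qquad \eta_b=\operatorname{Re}Fg_{[b]},$$
plus the same expression with imaginary parts. The two are treated identically, so we consider the first. The entries of the $\eta_b$ are independent standard Gaussians.

Let $\mathcal S(y)=\operatorname{sgn}(y)(|y|-z)_+$, applied entrywise, and define
$$q_{-1}=0,\qquad q_b=\mathcal S(q_{b-1}+\eta_b).$$
Then $\|\eta_b-(q_b-q_{b-1})\|_\infty\le z$. Put $u_b=\beta_b-\beta_{b+1}$, with $\beta_T=0$. Summation by parts gives
$$\sum_b\langle\eta_b,\operatorname{Re}\beta_b\rangle\le z\sum_b\|\beta_b\|_1+\sum_b\langle|q_b|,|u_b|\rangle.\tag{10}$$

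For fixed $b$, the entries $q_{b,k}$ are independent. The inequality $\cosh(z\mathcal S(y))\le1+e^{-z^2}\cosh(zy)$ yields
$$\mathbb E\cosh(zq_{b,k})\le1+e^{-z^2/2}\,\mathbb E\cosh(zq_{b-1,k}).$$
By induction these expectations are at most $2$. Hence $\mathbb Ee^{z|q_{b,k}|}\le4$.

*Step 3: carrying up the tree.* Fix $b$, drop it from the notation, and pad $q$ with zeros. Define
$$W_{\{k\}}=(z|q_k|-z^2)_+,\qquad W_I=(W_{I'}+W_{I''}-z^2)_+,$$
where $I',I''$ are the children of $I$. Since $W_{I'}+W_{I''}\le z^2+W_I$, induction from the leaves gives
$$z\sum_{k\in I}|q_k||u_k|\le z^2\sum_{J\subseteq I}u_J^*+W_Iu_I^* .$$
Summing over the roots and applying Cauchy–Schwarz,
$$\langle|q|,|u|\rangle\le z\,\mathcal T(u)+\Big(\sum_{I\text{ root}}W_I^2\Big)^{1/2}\|u\|_2.\tag{11}$$

Let $\delta_j$ be the largest value of $\mathbb Ee^{W_I}-1$ over intervals of size $2^j$. For $y\ge0$ we have $e^{(y-z^2)_+}-1\le e^{-z^2}(e^y-1)$. Together with the independence of the two children, this gives
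$$\delta_0\le3e^{-z^2},\qquad\delta_{j+1}\le e^{-z^2}(2\delta_j+\delta_j^2).$$
Thus $\delta_j\le(3e^{-z^2})^{j+1}\le e^{-z^2(j+1)/2}$. At a root, $\mathbb EW_I^2\le2\delta_{\ell-1}\le2e^{-4L}$. Let $Y_1^2$ be the sum of $W_I^2$ over all roots and all $b$. By (8), $\mathbb EY_1^2\le\kappa$.

*Step 4: summation.* Lemma IV.2 gives $\sum_{b\le T-2}\mathcal T(u_b)\le C\sqrt\kappa P(h)$. For the last term $u_{T-1}=\beta_{T-1}$, we compare $\beta_{T-1}$ with each $\beta_b$ and average:
$$\mathcal T(\beta_{T-1})\le\frac1T\sum_b\mathcal T(\beta_b)+\sum_{b\le T-2}\mathcal T(u_b)\le C\sqrt\kappa P(h).$$
Here we used $\mathcal T\le\ell\|\cdot\|_1$, $\ell\le T$ and (5). Also, $\sum_b\|u_b\|_2\le2P(h)$.

By (11), the right side of (10) is at most $C(z\sqrt\kappa+Y_1)P(h)$. Neither $Y_0$ nor $Y_1$ depends on $h$, so taking expectations proves the lemma. ∎

### C. Estimation Error

We pass from width to measurements by the standard $\ell_1$-embedding argument (see [22]). An additional average over the position of the blocks gives all windows equal weight.

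**Lemma IV.4.** With probability at least $1-2e^{-cm}$, the following holds for every stream $h$, every frame $f$, and both $\lambda\in\{\mu^f,\nu^f\}$:
$$\sum_{b\in f}\|h_{[b]}\|_2\le2\sum_{b\in f}\|A_bh_{[b]}\|_2+\frac1{48}\sum_i\lambda_i\,p(h^{(i)}).\tag{12}$$

*Proof.* All frames use the same matrices, so we may take $f=0$. Write $P_\lambda(h)=\sum_i\lambda_ip(h^{(i)})$, and suppose first that $h$ is real. Let $g$ be a real standard Gaussian vector on the frame, extended by zeros.

For each residue $o$ modulo $R$, the windows $i\equiv o$ that meet the frame are $\ell$ or $\ell+1$ adjacent disjoint intervals covering it. Let $P_o$ be the norm of Lemma IV.3 on their union. Then
$$P_0=P_\nu,\qquad\frac1R\sum_oP_o\le2P_\mu .$$
Let $X_o=\sup\{|\langle g,h\rangle|:h\text{ real},\ P_o(h)\le1\}$. By Jensen's inequality, adding independent Gaussian coordinates and imaginary parts can only increase an expected supremum. So Lemma IV.3 gives $\mathbb EX_o\le C\sqrt{\kappa L/\ell}$. By Cauchy–Schwarz,
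$$|\langle g,h\rangle|\le\Big(\frac1R\sum_o\sqrt{X_oP_o(h)}\Big)^2\le\Big(\frac1R\sum_oX_o\Big)\,2P_\mu(h).$$
For both choices of $\lambda$, we conclude that
$$\mathbb E\sup_{P_\lambda(h)\le1}|\langle g,h\rangle|\le C\sqrt{\kappa L/\ell}.$$

Now define, with the supremum over real $h$,
$$Z=\sup_{P_\lambda(h)\le1}\ \sum_{b\in f}\Big(\sqrt{2/\pi}\,\|h_{[b]}\|_2-m^{-1/2}\|A_bh_{[b]}\|_1\Big).$$
Each summand has mean zero. Theorem II.2a, applied to the rows of the matrices, gives
$$\mathbb EZ\le4m^{-1/2}\,\mathbb E\sup_{P_\lambda(h)\le1}|\langle g,h\rangle|\le C/\sqrt{C_0}.$$
The Euclidean norm of $h$ on the frame is at most $P_\lambda(h)$, because each residue class of windows covers the frame. Hence $Z$ is an $m^{-1/2}$-Lipschitz function of the entries of the matrices $\sqrt mA_b$. If $C_0$ is large, Theorem II.2b shows that $Z\le1/125$ for both choices of $\lambda$, with the stated probability.

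On this event, every real $h$ satisfies
$$\sqrt{2/\pi}\sum_{b\in f}\|h_{[b]}\|_2\le\sum_{b\in f}\|A_bh_{[b]}\|_2+\frac{P_\lambda(h)}{125}.$$
For complex $h$, apply this to the real and imaginary parts. Neither part has larger $P_\lambda$ than $h$, since conjugation preserves $p$. As the matrices are real, we obtain (12) with the constants $\sqrt\pi<2$ and $\sqrt{2\pi}/125<1/48$. ∎

**Theorem IV.5 (Estimation error).** With probability at least $1-2e^{-cm}$ over the matrices, Algorithm 1 has the following properties for all streams and all noise sequences.

a) If $D=\lceil\log_2R\rceil$, then
$$\|\hat x-x\|_{\rm av}\le\frac{\bar\sigma(x)}{\sqrt\kappa}+24\limsup_{B\to\infty}\frac1B\sum_{b=0}^{B-1}\|w_b\|_2 .$$

b) If $D=0$, then for every frame $f$,
$$\sum_{b\in f}\|\hat x_{[b]}-x_{[b]}\|_2\le\frac1{12\sqrt\kappa}\sum_i\nu_i^f\sigma(x^{(i)})+8\sum_{b\in f}\|w_b\|_2 .$$

*Proof.* Assume (12). Fix $f_0$, let $u$ minimize (4), and put $h=u-x$ on the frames involved. Write $E_f=\sum_{b\in f}\|h_{[b]}\|_2$ and
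$$E=\sum_f\rho_fE_f,\qquad V=\sum_f\rho_f\sum_{b\in f}\|A_bh_{[b]}\|_2,\qquad\Omega=\sum_f\rho_f\sum_{b\in f}\|w_b\|_2,$$
$$U=\sum_i\theta_i\|h^{(i)}\|_2,\qquad N=\sum_i\theta_i\frac{\|Fh^{(i)}\|_1}{\sqrt\kappa},\qquad\Sigma=\sum_i\theta_i\frac{\sigma(x^{(i)})}{\sqrt\kappa}.$$

A block meets fewer than $2R$ windows, so
$$\sum_i\mu_i^f\|h^{(i)}\|_2\le2(E_{f-1}+E_f+E_{f+1}),\qquad\sum_i\nu_i^f\|h^{(i)}\|_2\le3E_f .$$
For each frame involved, $\rho_{f-1}+\rho_{f+1}\le\frac52\rho_f$. Hence $U\le8E$.

Splitting the coordinates into the $\kappa$ largest of $Fx^{(i)}$ and the rest gives
$$\|Fu^{(i)}\|_1\ge\|Fx^{(i)}\|_1+\|Fh^{(i)}\|_1-2\sqrt\kappa\|h^{(i)}\|_2-2\sigma(x^{(i)}).$$
Comparing the values of (4) at $u$ and at $x$, we obtain
$$N+96V\le2U+2\Sigma+192\,\Omega.$$
Now sum (12) with weights $\rho_f$, using $\nu^f$ when $|f-f_0|=D$ and $\mu^f$ otherwise:
$$48E\le96V+N+U\le3U+2\Sigma+192\,\Omega\le24E+2\Sigma+192\,\Omega .$$
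Therefore
$$E_{f_0}\le E\le\Sigma/12+8\Omega.\tag{13}$$
For $D=0$ this is b).

For a), sum (13) over the frames that meet blocks $0,\dots,B-1$. A window meets at most two frames, so its total weight from the $\mu$ terms is at most $6/R$. It lies in at most one frame, so its total weight from the $\nu$ terms is at most $4\cdot2^{-D}\le4/R$. Each $\sigma(x^{(i)})$ thus has coefficient at most $1/(R\sqrt\kappa)$, and each $\|w_b\|_2$ has coefficient at most $24$. The indices involved extend beyond these $B$ blocks by an amount independent of $B$. Dividing by $B$ and letting $B\to\infty$ proves a). ∎

**Remark 3 (Stationary sources).** Let $x$ be any stationary random stream, independent of the matrices. Take $\tau=1$ and $D=0$, so that $m=O(\kappa)$. Since $\sum_i\nu_i^f\le2\ell$, part b) gives, without noise,
$$\frac1\ell\sum_{b\in f}\mathbb E\|\hat x_{[b]}-x_{[b]}\|_2\le\frac{\mathbb E\,\sigma(x^{(0)})}{6\sqrt\kappa}.$$
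Up to a constant, this is the bound that block-by-block CS provides with $O(\kappa L)$ samples per block.

**Remark 4 (Frame length).** With $D=0$, each frame is decoded from $O(\kappa L)$ samples. For $\kappa\ge C$, Theorem II.1 applied to periodic streams shows that a guarantee like b) needs $c\kappa L$ samples per frame. At our rate, the frames therefore cannot be shortened by more than a constant factor.

### D. Optimality of the Sampling Rate

We adapt the volume argument of [5] to streams. For a unitary matrix $\Gamma$, put $\|x\|_*=\sup_i\|\Gamma x^{(i)}\|_1$.

**Lemma IV.6 (Packing).** Let $a,s\ge1$ and $\varrho>0$. Suppose that, for arbitrarily large $B$, there are at least $e^{\varrho B}$ streams supported on the same $B$ consecutive blocks such that:

1. each stream satisfies $\|x\|_*\le as$;
2. for distinct $x,x'$, there are sets $S_b$ with $|S_b|\le4s$ and $\sum_b\|(\Gamma(x-x')_{[b]})_{S_b}\|_1\ge sB/4$.

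Then, for every encoder of rate below $\varrho/(4\log(17a))$ and every decoder, some stream with $\|x\|_*\le1$ has $\|\hat x-x\|_{\rm av}\ge1/(96a\sqrt s)$.

*Proof.* Translate the family to blocks $B,\dots,2B-1$. For large $B$, the number $M\le M(2B)$ of functionals that involve these blocks satisfies $(17a)^{2M}<e^{\varrho B}$.

Consider the space of streams supported there, modulo those annihilated by the encoder. It has real dimension at most $2M$. In the quotient norm of $\|\cdot\|_*$, a ball of radius $as$ contains at most $(1+16a)^{2M}$ points with mutual distances above $s/8$, by comparison of volumes.

Hence two members of the family satisfy $x-x'=h+r$, where $h$ is supported on the same blocks, $h$ is annihilated by the encoder, and $\|r\|_*\le s/8$. Then $\|h\|_*\le3as$. Condition 2 gives
$$2\sqrt s\sum_b\|h_{[b]}\|_2\ge\sum_b\|(\Gamma h_{[b]})_{S_b}\|_1\ge sB/8 .$$

Add these streams $h$ along a sequence of values of $B$, each at least four times the previous one. No window meets two of them, and each functional involves only finitely many. The sum $\tilde h$ is therefore annihilated by the encoder, and
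$$\|\tilde h\|_*\le3as,\qquad\|\tilde h\|_{\rm av}\ge\sqrt s/32.$$
The streams $\pm\tilde h/(3as)$ have the same samples, so the decoder has the stated error on one of them. ∎

We will use the following form of the Gilbert–Varshamov bound:

**(GV)** For $Q\ge16$, there are at least $Q^{N/4}$ words of length $N$ over $Q$ letters with pairwise Hamming distance at least $N/2$.

It follows by greedy selection, since each chosen word excludes at most $2^NQ^{N/2}$ words.

**Theorem IV.7 (Lower bound).** Let $K\ge1$ and $CK^2\le\kappa\le n$. For every encoder of rate below $cK^{-2}\kappa L/\ell$ and every decoder, there is a stream with $\|Fx^{(i)}\|_1\le1$ for all $i$ and
$$\|\hat x-x\|_{\rm av}>K/\sqrt\kappa.$$

*Proof.* Let $1\le s\le n/48$ be an integer, to be chosen later. We construct sparse spectra with little leakage and switch them on and off slowly.

For $0\le j\le R$, let $\Pi_j=F\operatorname{diag}(\mathbf 1_{[0,j\tau)})F^{-1}$. Its $(\omega,k)$ entry is $\mathcal D(k-\omega)$, where
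$$\mathcal D(0)=\frac jR,\qquad\mathcal D(r)=\frac{\chi(rj/R)-1}{n(\chi(r/n)-1)}\quad(r\not\equiv0\bmod n).$$
Let $|r|_n$ be the distance from $r$ to $n\mathbb Z$. Since $|\chi(r/n)-1|\ge4|r|_n/n$, we have $|\mathcal D(r)|\le1/(1+|r|_n)$.

*Atoms.* If $\tau\ge2$, then $\mathbb Z_n$ contains $R\lfloor\tau/2\rfloor\ge n/3$ disjoint pairs $\{k,k+R\}$. Each pair defines an *atom*, the vector with entries $1$ and $-1$ on that pair. The numerators of $\mathcal D(r)$ and $\mathcal D(r+R)$ agree, so
$$|\mathcal D(r)-\mathcal D(r+R)|\le CR/|r|_n^2\qquad\text{for }|r|_n>2R .$$
Using the bound on $|\mathcal D|$ for the remaining $r$, we find that every atom $v$ satisfies $\|\Pi_jv\|_1\le C\log(eR)$. If $\tau=1$, we take the coordinate vectors as atoms. The same bound holds because $R=n$.

*Sums of atoms.* For $0<|r|<n$,
$$\frac1{n(\chi(r/n)-1)}=\frac1{2\pi\mathrm i}\Big(\frac1{r-n}+\frac1r+\frac1{r+n}\Big)+O(1/n).$$
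So $\Pi_j$ is the sum of $(j/R)I$, a matrix with entries $O(1/n)$, and six sections of the matrix in Theorem II.3, multiplied by constants and unimodular diagonal matrices. Its norm on $\ell_\alpha$ is therefore at most $C/(\alpha-1)$.

Let $u$ be a sum of $s$ distinct atoms, and choose $\alpha$ so that $1-1/\alpha=1/\log(en/s)$. Hölder's inequality gives
$$\|\Pi_ju\|_1\le n^{1-1/\alpha}\frac C{\alpha-1}(2s)^{1/\alpha}\le Cs\log(en/s).$$
Combining the two estimates,
$$\|\Pi_ju\|_1\le CsJ,\qquad J=\big\lceil\min\{\log(eR),\log(en/s)\}\big\rceil.\tag{14}$$

*Streams.* Form $s$ disjoint groups of $Q=\lfloor n/(3s)\rfloor\ge16$ atoms. A word of length $s$ selects one atom from each group; let $u$ be their sum. The associated *pulse* consists of the $2J$ blocks
$$\frac{\min\{b,\,2J-b\}}J\,F^{-1}u,\qquad0\le b<2J .$$
Concatenate $G$ pulses, selected by a word of length $sG$ from (GV). This gives at least $Q^{sG/4}$ streams on $B=2JG$ blocks.

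Any two consecutive blocks are multiples of a common vector $F^{-1}u$, with coefficients in $[0,1]$ that differ by at most $1/J$. By (1) and (14), every window satisfies $\|Fx^{(i)}\|_1\le as$ for an absolute constant $a\ge1$.

The difference of two of the streams has a $4s$-sparse spectrum in every block. Their words differ in at least $sG/2$ places, and the coefficients of a pulse sum to $J$. So the $\ell_1$ norms of these spectra add up to at least $JsG=sB/2$.

Lemma IV.6 now applies with $\Gamma=F$ and $\varrho=s\log Q/(8J)$. Choose $s=\lfloor\kappa/(100aK)^2\rfloor$. Then $1/(96a\sqrt s)>K/\sqrt\kappa$, and by (3),
$$\varrho\ge cs\max\Big\{1,\frac{\log(en/s)}{\log(eR)}\Big\}\ge cK^{-2}\kappa L/\ell .\qquad∎$$

**Corollary IV.8 (Optimal rate).** For $C\le\kappa\le n$ and every $\tau$ dividing $n$,
$$m^*(n,\kappa,\tau)\asymp\kappa+\frac{\kappa\log(n/\kappa)}{\log(en/\tau)}.$$

*Proof.* Theorem IV.5a gives the upper bound. The stream in Theorem IV.7 is bounded and has $\bar\sigma(x)\le1$, so $K=1$ gives the lower bound. The formula follows from (3). ∎

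The order is unchanged if $\bar\sigma(x)$ in (2) is replaced by $\sup_i\sigma(x^{(i)})$. Table I lists some cases.

**Table I.** Optimal number of samples per $n$ entries, for $C\le\kappa\le\sqrt n$.

| Step size $\tau$ | Order of $m^*$ |
|---|---|
| $\Theta(n)$ | $\kappa\log n$ |
| $\Theta(n/\log n)$ | $\kappa\log n/\log\log n$ |
| at most $n^{1-\epsilon}$, for fixed $\epsilon>0$ | $\kappa$ |

**Remark 5 (Widths).** Let $\tau=1$, and consider the streams with $\|Fx^{(i)}\|_1\le1$ for all $i$. Theorems IV.5 and IV.7, with $\kappa\asymp m$, show that the minimax error at rate $m$ is of order $m^{-1/2}$ for $C\le m\le cn$. The factor $\sqrt{\log(en/m)}$ of Theorem II.1 is absent.

## V. Extensions

### A. Real Streams

Corollary IV.8 also holds for real streams and real functionals. Our matrices are real, and taking the real part of $\hat x$ cannot increase the error. For the lower bound, a real encoder annihilates both the real and the imaginary part of the stream $\tilde h$ in Lemma IV.6. For $\Gamma=F$, neither part has larger $\|\cdot\|_*$, and one of them retains at least half of $\|\tilde h\|_{\rm av}$.

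### B. Other Orthonormal Bases

For a single window, the optimal number of samples is the same in every orthonormal basis. For streams it is not. Since Remark 1 uses only an uncertainty principle, one might expect the saving for every basis that is incoherent with the canonical one. This is false.

For $n=q^2$, let $\Gamma_0=C_q\otimes F_q$, where $C_q$ is the orthogonal DCT-II matrix and $F_q$ is the Fourier matrix of order $q$. With $t=qt_1+t_0$, the first factor acts on $t_1$ and the second on $t_0$. The entries of $\Gamma_0$ have modulus at most $\sqrt{2/n}$, so its coherence with the canonical basis is at most $\sqrt2$.

**Theorem V.1.** Replace $F$ by $\Gamma$ in Definition 2. For every $\tau$ dividing $n$:

a) if $\Gamma=I$ and $C\le\kappa\le n$, then $m^*\ge c\kappa\log(en/\kappa)$;

b) if $\Gamma=\Gamma_0$ and $C\le\kappa\le\sqrt n$, then $m^*\ge c\kappa\log(e\sqrt n/\kappa)$.

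*Proof.* In both cases we apply Lemma IV.6 with $s=\lfloor\kappa/(100a)^2\rfloor$.

a) In each block, form $s$ disjoint groups of $Q=\lfloor n/s\rfloor$ positions. Place a single $1$ in each group, according to a word of length $sB$ from (GV). The hypotheses hold with $a=2$ and $\varrho=s\log Q/4$.

b) Let $\Lambda(\xi)=(1-|\xi-1|)_+$, and consider the tones
$$t\mapsto n^{-1/2}\,\Lambda(t/n-2j)\,\chi(kt/q),\qquad0\le k<q,\quad0\le j<G .$$
In any window, freeze the envelope $\Lambda$ at the first entry of each of the $q$ runs of $q$ consecutive entries. This changes the window by at most $1/q$ in $\ell_2$, and hence changes its transform by at most $1$ in $\ell_1$.

The frozen window is the tensor product of a vector $v\in\mathbb R^q$ with a unit Fourier vector, where $\|v\|_2\le1$ and $|v_{t+1}-v_t|\le q^{-3/2}$. The DCT-II diagonalizes the Laplacian of a path, so
$$\sum_{r=0}^{q-1}4\sin^2\Big(\frac{\pi r}{2q}\Big)(C_qv)_r^2=\sum_{t=0}^{q-2}(v_{t+1}-v_t)^2\le q^{-2}.$$
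Hence $\sum_rr^2(C_qv)_r^2\le1/4$, and $\|C_qv\|_1\le2$ by Cauchy–Schwarz. Every tone therefore has $\|\cdot\|_*\le3$.

Form $s$ disjoint groups of $Q=\lfloor q/s\rfloor$ frequencies. For each $j$, add one tone from each group, according to a word of length $sG$ from (GV). The resulting streams occupy $B=2G$ blocks. A window meets at most two envelopes, so condition 1 holds with $a=6$.

For two of these streams, let $d_j\in\{0,\pm1\}^q$ be the difference of their coefficient vectors under envelope $j$. Then $\|d_j\|_1\le2s$ and $\sum_j\|d_j\|_1\ge sG$. On each of the two blocks under that envelope, take $S_b=\{0\}\times\operatorname{supp}d_j$.

The frozen envelope has mean at least $(q-1)/(2q)$ on such a block, and freezing changes the difference by at most $\|d_j\|_2/q$ in $\ell_2$. Since $\sqrt{|S_b|}\,\|d_j\|_2=\|d_j\|_1$ and $q\ge6$, the $\ell_1$ mass on $S_b$ is at least
$$\Big(\frac12-\frac3{2q}\Big)\|d_j\|_1\ge\frac14\|d_j\|_1 .$$
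This proves condition 2, and the lemma applies with $\varrho=s\log Q/8$. ∎

## VI. Conclusions and Future Work

We have determined the sampling rate of the sliding-window Fourier model up to absolute constants. Overlap by a factor $R$ divides the logarithm of compressed sensing by $\log(eR)$, until the rate reaches the order of the sparsity. Streams that change fast enough to need the classical rate leak too much to be compressible in all of their windows.

We have not optimized the constants or tested the scheme numerically, and the lower bounds concern fixed linear encoders that must work for all streams. It remains open whether the same rate can be attained when each block must be estimated as soon as it is sampled, and which other bases permit the saving.

## References

[1] N. M. Freris, O. Öçal and M. Vetterli, "Recursive compressed sensing," arXiv:1312.4895, 2013.

[2] E. Candès, J. Romberg and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

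[3] D. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] A. Garnaev and E. Gluskin, "On widths of the Euclidean ball," *Soviet Math. Dokl.*, vol. 30, 1984.

[5] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[6] D. Batenkov, Y. Romano and M. Elad, "On the global-local dichotomy in sparsity modeling," arXiv:1702.03446, 2017.

[7] P. Sopasakis, N. Freris and P. Patrinos, "Accelerated reconstruction of a compressively sampled data stream," arXiv:1605.02341, 2016.

[8] M. S. Asif and J. Romberg, "Sparse recovery of streaming signals using $\ell_1$-homotopy," arXiv:1306.3331, 2013.

[9] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," arXiv:1602.04518, 2016.

[10] R. Baraniuk, V. Cevher, M. Duarte and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

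[11] E. Candès, Y. Eldar, D. Needell and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, 2011.

[12] M. Genzel, G. Kutyniok and M. März, "$\ell^1$-analysis minimization and generalized (co-)sparsity: When does recovery succeed?" arXiv:1710.04952, 2017.

[13] J. Tropp, J. Laska, M. Duarte, J. Romberg and R. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," arXiv:0902.0026, 2009.

[14] H. Zhang and B. Liu, "Windowed compressed spectrum sensing with block sparsity," arXiv:2410.13312, 2024.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[17] R. Bañuelos and M. Kwaśnicki, "On the $\ell^p$-norm of the discrete Hilbert transform," *Duke Math. J.*, vol. 168, 2019.

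[18] D. Donoho and P. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[19] P. Zhao, G. Rocha and B. Yu, "The composite absolute penalties family for grouped and hierarchical variable selection," *Ann. Statist.*, vol. 37, 2009.

[20] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, 1952.

[21] B. Derrida and M. Retaux, "The depinning transition in presence of disorder: A toy model," *J. Stat. Phys.*, vol. 156, 2014.

[22] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.*, vol. 51, 2014.
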